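# An Exact Criterion for Posterior Consistency in Weibull Mixture Accelerated Failure Time Models for Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

An accelerated failure time (AFT) model for right censored data is studied under a Dirichlet mixture of Weibull distributions with a common random shape $\alpha$. The true baseline need not be a mixture or even have a density, and censoring may depend on the covariates. We assume that failure and censoring times do not tie, that the covariates of uncensored subjects do not lie in a hyperplane, and that the covariates and observed log-times have a finite logarithmic moment. The base measure has a bounded density with polynomial tails on the log scale, and the regression coefficients have a prior such as the normal. We prove that the posterior of the coefficients is consistent at every such distribution if and only if the prior of $\alpha$ has unbounded support and $E\exp(\alpha^\kappa)<\infty$ for some $\kappa>1$. A half-normal prior qualifies, while uniform, gamma and log-normal priors do not.

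## 1. Introduction

The AFT model lets covariates rescale time and leaves the baseline distribution unspecified (Wei, 1992). Bayesian versions were developed by Christensen and Johnson (1988), Kuo and Mallick (1997), Walker and Mallick (1999) and Hanson and Johnson (2004). A nonparametric prior is used in these models so that the regression coefficients will be recovered whatever the baseline may be. It is natural to ask which priors achieve this.

Ghosh and Ghosal (2006) used a Dirichlet mixture of Weibull distributions. They proved posterior consistency under censoring when the truth is itself such a mixture and the covariates, coefficients, shape and mixing variable range over compact sets. Wu and Ghosal (2008a) verified the Kullback-Leibler property at more general densities for many kernels, including the Weibull. Wu and Ghosal (2008b) gave sufficient conditions for consistency in several semiparametric models, among them the AFT model. For uncensored regression, see Amewou-Atisso et al. (2003) and Tokdar (2006).

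These results rest on the theorem of Schwartz (1965), and so require a true density that the prior approximates in Kullback-Leibler divergence. Kleijn and Zhao (2019) give other criteria. Consistency without a density is classical for tail-free priors in the one-sample problem (Freedman, 1963, Fabius, 1964), but Diaconis and Freedman (1986) showed that adding a single location parameter can destroy it.

The contributions of this article are (a) a consistency theorem for the model of Ghosh and Ghosal (2006) that needs no compactness, smoothness or density, and (b) a proof that its condition on the shape prior is necessary, even if only baselines with densities are considered. We are not aware of an earlier result of either kind for censored regression. Linero (2026) found a related contrast between exponential and lighter prior tails for the precision of a Dirichlet process placed directly on the observations.

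When the baseline is singular there is no true likelihood to divide by. We compare each wrong parameter value with a mixture that has the correct coefficients and is built from that wrong value. Projections on a convex model play a similar part in Li (1999) and Kleijn and van der Vaart (2006). Our model is not convex, and the covariate distribution among subjects at risk changes with time, so we construct the comparison explicitly.

Section 2 describes the model and Section 3 states the main results. Section 4 treats the finite Dirichlet approximation. Proofs and counterexamples are in the Appendices.

## 2. Semiparametric AFT Regression Model

Let $T$ and $C$ be failure and censoring times in $(0,\infty]$, and let $Z\in\mathbb R^p$ be a covariate vector. The data $\mathcal D_n$ are $n$ independent copies of $(X,\Delta,Z)$, where $X=\min(T,C)$ and $\Delta=I(T\le C)$. The true distribution satisfies
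$$\log T=Z^T\beta_0+\varepsilon,\qquad \varepsilon\ \text{independent of }(Z,C).$$
The law $F_0$ of $\varepsilon$ is a distribution on $(-\infty,\infty]$, so a cured fraction is allowed. Write $S_0=1-F_0$ and
$$U=\log C-Z^T\beta_0,\qquad W=(Z,U),\qquad R=\min(\varepsilon,U).$$
We call the true distribution *admissible* if

- **(A1)** $P(T=C)=0$;
- **(A2)** $E\log(1+|\log X|+|Z|)<\infty$;
- **(A3)** $P(\Delta=1,\ Z\notin\mathcal V)>0$ for every affine hyperplane $\mathcal V\subset\mathbb R^p$.

The working model takes $T$ to be Weibull with shape $\alpha$ and scale $\exp(m+Z^T\beta)$, where $m\sim H$. Put $f_b(x)=\exp(x-e^x)$, $S_b(x)=\exp(-e^x)$ and
$$k_\alpha(x,1)=\alpha f_b(\alpha x),\qquad k_\alpha(x,0)=S_b(\alpha x).$$
The baseline density and survival function on the log scale are
$$f_{\alpha,H}(x)=\int k_\alpha(x-m,1)\,dH(m),\qquad S_{\alpha,H}(x)=\int k_\alpha(x-m,0)\,dH(m),$$
and $F_{\alpha,H}=1-S_{\alpha,H}$. For $\theta=(\alpha,\beta,H)$, one subject contributes the factor
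$$\ell_\theta=\int k_\alpha(\log X-Z^T\beta-m,\Delta)\,dH(m)$$
to the likelihood $L_n(\theta)$. In the proofs these formulas are also used for sub-probability measures $H$, and for mass at $m=\infty$, where the two kernels equal $0$ and $1$.

Under the prior $\Pi$, the parameters are independent, $\alpha\sim\pi$ on $(0,\infty)$, and $H\sim DP(M,H_b)$. We assume that, for some $c_0,r>0$,

- **(P1)** $H_b$ has a bounded density $h_b$ with $h_b(m)\ge c_0(1+|m|)^{-r}$;
- **(P2)** $\beta$ has a density bounded below by $c_0\exp(-|\beta|^r)$.

A Student $t$ base measure and a normal prior for $\beta$ satisfy these conditions. The posterior is given by Bayes' formula, and we write
$$\bar L_n(\alpha)=\int L_n(\alpha,\beta,H)\,d\Pi(\beta,H),\qquad \bar L_n=\int\bar L_n(\alpha)\,d\pi(\alpha).$$

## 3. Consistency of Posterior Distribution

**Theorem 1.** *Assume (P1) and (P2). The following are equivalent.*

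*(i) The support of $\pi$ is unbounded, and $\int\exp(\alpha^\kappa)\,d\pi(\alpha)<\infty$ for some $\kappa>1$.*

*(ii) At every admissible distribution, the posterior exists and $\Pi(|\beta-\beta_0|>\delta\mid\mathcal D_n)\to0$ almost surely for all $\delta>0$.*

*(iii) The convergence in (ii) holds in probability at every admissible distribution for which $F_0$ has a Lebesgue density and $Z$ is uniform on $\{0,e_1,\dots,e_p\}$, where the $e_j$ are the coordinate vectors.*

*Suppose further that (i) holds and the distribution is admissible. Let $\delta>0$, and let $u$ be a continuity point of $F_0$ with $P(U>u)>0$. Then there is $c>0$ such that, almost surely for all large $n$,*
$$\Pi\big(|\beta-\beta_0|>\delta\ \text{ or }\ |S_{\alpha,H}(u)-S_0(u)|>\delta\ \big|\ \mathcal D_n\big)\le e^{-cn}.\tag{1}$$

Thus one fixed prior, with half-normal $\pi$ for example, recovers the coefficients and the observable part of the baseline at every admissible distribution. The baseline may be discrete, singular continuous, or have a density of infinite entropy. For sufficiency, (P2) can be replaced by a positive lower bound on the prior density near $\beta_0$.

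The two parts of (i) exclude different failures. If $\pi$ has bounded support, as in the uniform specification of Ghosh and Ghosal (2006), the posterior can abandon a neighborhood of $\beta_0$ at an infinitely smooth baseline. This does not conflict with their theorem, since that baseline is not a Weibull mixture.

If the tail condition fails, the kernels can become so narrow that the Dirichlet process must pay for about $n/\log n$ separate atoms. A wrong $\beta$ can save atoms by moving the failures of one group onto those of another. In the general counterexample the observed log-times have heavy tails, and the posterior escapes to infinity along a subsequence. For the gamma prior, heavy tails are not needed.

**Theorem 2.** *Assume (P1) and (P2), let $p=1$, and let $\pi$ be any gamma distribution. There is an admissible distribution with $\beta_0=0$, $Z\in\{0,1\}$, $F_0$ discrete with bounded support, one arm uncensored and the other censored at a fixed time, such that*
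$$\liminf_{n\to\infty}\Pi(|\beta|\le1\mid\mathcal D_n)=0\quad\text{almost surely}.$$

Necessity in Theorem 1 refers to consistency over the whole class. A prior violating (i) may well be consistent at regular baselines. We do not claim a contraction rate, or that (A1)–(A3) are the weakest possible assumptions.

## 4. The Finite Dirichlet Approximation

For computation, the Dirichlet process is often replaced by $H=\sum_{l=1}^Nw_l\delta_{m_l}$, with $m_l$ i.i.d. from $H_b$ and independent Dirichlet$(M/N,\dots,M/N)$ weights (Ishwaran and Zarepour, 2002). Ghosh and Ghosal (2006) used $N=\sqrt n$ and $N=n$, and asked what order of $N$ is appropriate. The following orders suffice for consistency.

**Corollary 1.** *Assume (P1), (P2), (A1)–(A3) and (i). Then (1) holds for the finite Dirichlet prior if $N\le n$ and $\liminf N\log n/n>0$. If $\log X$ and $Z$ are bounded and (i) holds with some $\kappa>2$, it also holds for $N=\lceil\sqrt n\rceil$.*

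## Appendix A: Proof of Sufficiency

We use a variant of Schwartz's argument in which the true density is replaced by a reference $\ell^*_\theta$ that may depend on $\theta$.

**Theorem 3.** *Let $V_1,V_2,\dots$ be i.i.d. copies of $V$, and let $\ell_\theta(V)$ and $\ell^*_\theta(V)$ be positive and jointly measurable. Form the posterior from the likelihood $\prod_i\ell_\theta(V_i)$ and a prior $\Pi$, which may depend on $n$, with normalizing constant $\bar L_n<\infty$. Let $\Theta_0,\Theta_1,\dots$ be measurable parameter sets and let $l_n=O(n)$. Suppose that there are $\gamma>0$ and a function $G(V)$, bounded away from $0$ and $\infty$, such that*

*(a) $E\log G\ge-\gamma$, and $E[G\ell_\theta/\ell^*_\theta]\le e^{-4\gamma}$ for all $\theta\in\bigcup_l\Theta_l$;*

*(b) almost surely for all large $n$, $\bar L_n\ge e^{-2\gamma n}\Pi(\Theta_l)\prod_i\ell^*_\theta(V_i)$ for all $l\le l_n$ and $\theta\in\Theta_l$.*

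*Then the posterior probability of $\bigcup_{l\le l_n}\Theta_l$ is at most $e^{-\gamma n/2}$, almost surely for all large $n$.*

**Proof.** Omitting sets of prior probability zero, put
$$Y_n=\sum_{l\le l_n}\frac1{\Pi(\Theta_l)}\int_{\Theta_l}\prod_{i=1}^n\frac{G\ell_\theta}{\ell^*_\theta}(V_i)\,d\Pi(\theta).$$
By (a), $EY_n\le(l_n+1)e^{-4\gamma n}$. Markov's inequality and the Borel-Cantelli lemma give $Y_n\le e^{-15\gamma n/4}$ eventually. By the strong law, $\prod_iG(V_i)\ge e^{-5\gamma n/4}$ eventually. By (b), the posterior probability is at most $e^{2\gamma n}Y_n/\prod_iG(V_i)$. □

Lemmas 2 and 3 below will give (b), and Lemma 4 will give (a). We start with the kernel.

**Lemma 1.** *Let $d\in\{0,1\}$ and $0<\alpha\le\alpha'$.*

*(a) $f_b$ is unimodal with maximum $f_b(0)=1/e$, and $f_b(x)\le e^{-|x|}$.*

*(b) $k_\alpha(x-t,d)\ge e^{-\alpha t}k_\alpha(x,d)$ for $t\ge0$.*

*(c) $k_{\alpha'}(x,d)\le(\alpha'/\alpha)k_\alpha(x,d)$. Hence $\alpha^{-n}\bar L_n(\alpha)$ is nonincreasing in $\alpha$.*

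*(d) There is a real random variable $m'$, with law depending measurably on $(\alpha,\alpha')$, such that $k_\alpha(x,d)=Ek_{\alpha'}(x-m',d)$ for all $x$ and $d$.*

**Proof.** Part (a) follows from $(\log f_b)'=1-e^x$ and $e^x\ge2x$. With $y=\alpha x$,
$$\partial_x\log k_\alpha(x,d)=\alpha(d-e^y)\le\alpha,\qquad \alpha\,\partial_\alpha\log k_\alpha(x,d)=d(1+y)-ye^y\le1.$$
These give (b) and (c). Part (d) is the positive stable representation of the Weibull law (Hougaard, 1986). Take $Y>0$ with $Ee^{-sY}=\exp(-s^{\alpha/\alpha'})$, and set $m'=-(\log Y)/\alpha'$. Then $ES_b(\alpha'(x-m'))=S_b(\alpha x)$, and differentiation gives the case $d=1$. □

The next bound holds for every data set. It uses the Dirichlet-multinomial comparison familiar from universal coding (Krichevsky and Trofimov, 1981).

**Lemma 2.** *Let $h>0$ and $\beta'\in\mathbb R^p$. Let $H'$ be a sub-probability measure carried by finitely many cells $((j-1)h,jh]$, $j\in\mathcal J$. Put*
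$$Q_j=((j+1)h,(j+2)h],\quad M_j=MH_b(Q_j),\quad \mathcal B=\{\beta:\max_{i\le n}|Z_i^T(\beta-\beta')|\le h\}.$$
*Then for every $\alpha>0$,*
$$\bar L_n(\alpha)\ge\Pi(\mathcal B)\,e^{-4n\alpha h}(en)^{-M}\max(2^{-n},n^{-|\mathcal J|})\prod_{j\in\mathcal J}\min(1,M_j)\ L_n(\alpha,\beta',H').$$

**Proof.** Let $w_j$ be the $H'$-mass of cell $j$. Let $k_{ij}$ be the supremum of $k_\alpha(\log X_i-Z_i^T\beta'-m,\Delta_i)$ over $m$ in that cell. For such $m$, for $\tilde m\in Q_j$ and for $\beta\in\mathcal B$, the shift $Z_i^T(\beta-\beta')+\tilde m-m$ lies in $[0,4h]$. By Lemma 1(b),
$$L_n(\alpha,\beta,H)\ge e^{-4n\alpha h}\prod_i\sum_jH(Q_j)k_{ij},\qquad\text{while}\quad L_n(\alpha,\beta',H')\le\prod_i\sum_jw_jk_{ij}.$$
Expand both products. For exponents $n_j$ with sum $n$, and with $(a)_n$ denoting the rising factorial,
$$E_\Pi\prod_jH(Q_j)^{n_j}=\frac{\prod_j(M_j)_{n_j}}{(M)_n}\ge\frac{\prod_{n_j>0}M_j(n_j-1)!}{(M)_n},\qquad \prod_jw_j^{n_j}\le\frac{\prod_jn_j!}{n!}.$$
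Now use $(M)_n/n!\le(en)^M$ and $\prod_{n_j>0}n_j\le\min(2^n,n^{|\mathcal J|})$. □

**Lemma 3.** *Assume (A2) and let $0<c<1$. Almost surely,*
$$\bar L_n(\alpha)\ge e^{-o(n)}L_n(\alpha,\beta_0,H^*),$$
*uniformly in $\alpha\in[1,n^c]$ and in probability measures $H^*$ on $(-\infty,\infty]$.*

**Proof.** Put $b_n=n^{(1-c)/2}$, $h=n^{-c}/\log n$ and $\mathcal O=\{i\le n:|R_i|>b_n\}$. Apply the strong law to $\log|R|\,I(|R|>K)$ and let $K\to\infty$. By (A2), almost surely,
$$\sum_{i\in\mathcal O}\log|R_i|=o(n),\qquad\text{and hence}\quad|\mathcal O|\log n=o(n).\tag{2}$$
Also $\log(1+\max_{i\le n}|Z_i|)=o(n)$ almost surely.

Obtain $\tilde H$ from $H^*$ by moving mass outside $[-2b_n,2b_n]$ to the nearest endpoint. Set
$$H'=(1-1/n)\tilde H+n^{-2}\sum_{i\in\mathcal O}\delta_{R_i}.$$
For $i\notin\mathcal O$, the move does not decrease a density factor, by unimodality. It multiplies a survival factor by at least $S_b(-b_n)$. For $i\in\mathcal O$, note that $k_\alpha(0,d)\ge e^{-1}\sup_xk_\alpha(x,d)$. Therefore
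$$\frac{L_n(\alpha,\beta_0,H')}{L_n(\alpha,\beta_0,H^*)}\ge(1-1/n)^nS_b(-b_n)^n(en^2)^{-|\mathcal O|}=e^{-o(n)}.$$

Apply Lemma 2 with $\beta'=\beta_0$. Here $n\alpha h=o(n)$ and
$$|\mathcal J|\le4b_n/h+2+|\mathcal O|=o(n/\log n).\tag{3}$$
By (P1), $-\sum_j\log\min(1,M_j)$ is at most a constant times $|\mathcal J|\log n+\sum_{\mathcal O}\log|R_i|$, which is $o(n)$ by (2) and (3). Finally, $\mathcal B$ contains the ball about $\beta_0$ of radius $h/(1+\max_i|Z_i|)$, so $\Pi(\mathcal B)\ge e^{-o(n)}$. □

Fix a continuity point $u$ of $F_0$ and a Borel set $B\subset\mathbb R^p\times(u,\infty]$. Write $\zeta=Z^T(\beta-\beta_0)$ and define
$$D(\theta)=E\big[I_B(W)\{F_{\alpha,H}(u-\zeta)-F_0(u)\}\big].\tag{4}$$
We take $V=(\varepsilon,W)$. Then $\ell_\theta$ equals $f_{\alpha,H}(\varepsilon-\zeta)$ for a failure and $S_{\alpha,H}(U-\zeta)$ for a censored subject.

**Lemma 4.** *Assume (A1). Let $0<\eta<1$ and $\sigma\in\{-1,1\}$. There are $\gamma>0$, $A\ge1$ and a function $G(V)$, bounded away from $0$ and $\infty$ and satisfying $E\log G\ge-\gamma$, with the following property. Whenever $\alpha'\ge\max(\alpha,A)$ and $\sigma D(\theta)\ge\eta$, there is a probability measure $H^*$ on $(-\infty,\infty]$, measurable in $\theta$, such that*
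$$E\big[G\,\ell_\theta/\ell_{(\alpha',\beta_0,H^*)}\big]\le e^{-4\gamma}.$$

**Proof.** *The function $G$.* Let $E_\theta$ denote expectation when $W$ has its true law and, given $W$, $\varepsilon$ has density $f_{\alpha,H}(\cdot-\zeta)$. Put
$$g=\exp\big[-\tfrac12\sigma\eta\,I_B(W)\{I(\varepsilon\le u)-F_0(u)\}\big].$$
Then $1/2\le g\le2$ and $E\log g=0$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $E_\theta g\le1-\eta^2/4$. Choose $\rho\in(0,1/4)$ so small that
$$e^{-4\gamma}:=\frac{1-\eta^2/4+2\rho}{1-3\rho}+4\rho<1.\tag{5}$$

Take continuity points $t_0<\dots<t_J$ of $F_0$, one of which is $u$. Let $I_j=(t_{j-1},t_j]$ and $0<\tau<\min_j|I_j|/4$. Let $\mathcal E$ be the union of the three events
$$\{R\notin(t_0,t_J]\},\qquad\{\varepsilon\text{ and }U\text{ lie in the same }I_j\},\qquad\{\min_j|\varepsilon-t_j|\le2\tau\}.$$
By (A1), $R$ is finite, so the first event is unlikely when the grid is wide. By (A1) again, the second is unlikely when the grid is fine. The third is then unlikely for small $\tau$. We may thus arrange that $2P(\mathcal E)\log(1/\rho)\le\gamma$. Set $G=\rho^2g$ on $\mathcal E$ and $G=g$ elsewhere. Then $E\log G\ge-\gamma$.

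Choose $A\ge1$ so that, for all $\alpha'\ge A$,
$$4e^{-\alpha'\tau}\le\frac\rho J,\qquad 2\alpha'e^{-\alpha'\tau}\le\frac{\rho}{2J\max_j|I_j|}.\tag{6}$$
None of these choices depends on $\theta$.

*The measure $H^*$.* Let $m\sim H$, the variable $m'$ of Lemma 1(d), and $W$ be independent. Let $\bar H$ be the law of $m+m'+\zeta$, so that $f_{\alpha',\bar H}(x)=Ef_{\alpha,H}(x-\zeta)$. Since $u$ is a grid point, $g$ equals a function $g_j(W)$ on $\{\varepsilon\in I_j\}$. Define a measure of mass at most $2$ by
$$\nu_j(\cdot)=E\big[g_j(W)\,I(U>t_j)\,I(m+m'+\zeta\in\cdot)\big].$$
By Lemma 1(d),
$$q_j(x):=\int k_{\alpha'}(x-y,1)\,d\nu_j(y)=E\big[g_j(W)\,I(U>t_j)\,f_{\alpha,H}(x-\zeta)\big].$$
Let $I_j'=(t_{j-1}+\tau,t_j-\tau)$ and $I_j''=(t_{j-1}+2\tau,t_j-2\tau)$. Let $\lambda_j$ be the restriction of $\nu_j$ to $I'_j$ plus $\rho/J$ times the uniform distribution on $I_j'$. Write $c_j$ for its total mass. We claim that
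$$q_j(x)\le\int k_{\alpha'}(x-y,1)\,d\lambda_j(y)\qquad(x\in I_j''),\tag{7}$$
$$c_j\le\int_{I_j}q_j+\frac{2\rho}J=E_\theta\big[g\,I(\varepsilon\in I_j,U>t_j)\big]+\frac{2\rho}J.\tag{8}$$
For (7), the part of $\nu_j$ outside $I_j'$ contributes at most $2\alpha'e^{-\alpha'\tau}$ to the left side. The uniform part contributes at least $\rho/(2J|I_j|)$ to the right side, and (6) applies. For (8), a kernel centered in $I_j'$ has mass at most $2e^{-\alpha'\tau}$ outside $I_j$. Hence $\nu_j(I_j')\le\int_{I_j}q_j+4e^{-\alpha'\tau}$, and (6) applies again.

Now set
$$H^*=(1-2\rho)\Big[\sum_jF_0(I_j)\frac{\lambda_j}{c_j}+\Big(1-\sum_jF_0(I_j)\Big)\delta_\infty\Big]+\rho\bar H+\rho\,\delta_\infty.$$
Write $f^*$, $S^*$ and $\ell^*$ for the density, survival function and likelihood factor at $(\alpha',\beta_0,H^*)$.

*Failures outside $\mathcal E$.* Here $\varepsilon\in I_j''$ and $U>t_j$ for some $j$. By (7), $f^*\ge(1-2\rho)F_0(I_j)q_j/c_j$ on $I_j''$. Since $\varepsilon$ and $W$ are independent, the contribution of cell $j$ to $E[G\ell_\theta/\ell^*]$ is at most
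$$\int_{I_j''}\frac{q_j}{f^*}\,dF_0\le\frac{c_j}{1-2\rho}.\tag{9}$$

*Censored subjects outside $\mathcal E$.* Here $U\in I_j$ and $\varepsilon>t_j$ for some $j$. The measure $H^*$ puts mass at least $(1-2\rho)S_0(t_j)$ beyond $t_j+\tau$. Thus
$$S^*(U)\ge(1-2\rho)S_b(-\alpha'\tau)S_0(t_j)\ge(1-3\rho)S_0(t_j).$$
On $\{U\in I_j,\varepsilon>t_{j-1}\}$ the function $g$ depends only on $W$, because $W\in B$ then forces $t_{j-1}\ge u$. Also $S_{\alpha,H}(U-\zeta)\le S_{\alpha,H}(t_{j-1}-\zeta)$. Integrating over $\varepsilon>t_j$ cancels the factor $S_0(t_j)$, so the contribution is at most
$$(1-3\rho)^{-1}E_\theta\big[g\,I(U\in I_j,\varepsilon>t_{j-1})\big].\tag{10}$$

*The event $\mathcal E$.* We have $S^*\ge\rho$ and $f^*(x)\ge\rho Ef_{\alpha,H}(x-\zeta)$. Independence of $\varepsilon$ and $W$ gives $E[\ell_\theta/\ell^*]\le2/\rho$. As $G\le2\rho^2$ on $\mathcal E$, the contribution is at most $4\rho$.

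The $2J$ events in (8) and (10) are pairwise disjoint. Summing all contributions gives
$$E[G\ell_\theta/\ell^*]\le\frac{E_\theta g+2\rho}{1-3\rho}+4\rho,$$
and (5) completes the proof. □

**Proof of Theorem 1: (i) implies (1) and (ii).**

*Step 1: large shapes.* Fix $1/\kappa<c'<c<1$ and choose $\alpha_*$ with $\pi([\alpha_*/2,\alpha_*])>0$. By Lemma 1(c),
$$\bar L_n\ge2^{-n}\pi([\alpha_*/2,\alpha_*])\bar L_n(\alpha_*),\qquad\bar L_n(\alpha)\le(\alpha/\alpha_*)^n\bar L_n(\alpha_*)\quad(\alpha\ge\alpha_*).$$
The posterior exists because $L_n\le\max(1,\alpha)^n$. For a constant $K$ and all large $n$,
$$\Pi(\alpha>n^{c'}\mid\mathcal D_n)\le K\sup_{\alpha>n^{c'}}(2\alpha/\alpha_*)^ne^{-\alpha^\kappa}\le e^{-n}.$$

*Step 2: the discrepancies (4).* Fix $u,B,\eta,\sigma$ and take $\gamma,A,G$ from Lemma 4. As $\pi$ has unbounded support, we may enlarge $A$ so that $\pi_0:=\pi((Ae^{-\gamma},A])>0$. Put $\alpha_l=Ae^{\gamma l}$ for $l\ge-1$. Let $\Theta_l$ be the part of $\{\sigma D(\theta)\ge\eta\}$ where $\alpha\le A$ if $l=0$, and where $\alpha_{l-1}<\alpha\le\alpha_l$ if $l\ge1$. Let $l_n$ be the least $l\ge0$ with $\alpha_l\ge n^{c'}$. Then $\alpha_{l_n}\le n^c$ eventually.

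On $\Theta_l$, use the reference of Lemma 4 with $\alpha'=\alpha_l$. This gives condition (a) of Theorem 3. By Lemmas 1(c) and 3, uniformly in $l\le l_n$ and $\theta\in\Theta_l$,
$$\bar L_n\ge\pi((\alpha_{l-1},\alpha_l])\,e^{-\gamma n}\bar L_n(\alpha_l)\ge\pi_0\Pi(\Theta_l)\,e^{-\gamma n-o(n)}L_n(\alpha_l,\beta_0,H^*).$$
This gives (b). With Step 1 and both choices of $\sigma$, it follows that $\Pi(|D(\theta)|\ge\eta\mid\mathcal D_n)$ decays exponentially, almost surely.

*Step 3: the coefficients.* Let $u_*\in[-\infty,\infty)$ be the infimum of the support of $F_0$. By (A1), $U>u_*$ almost surely on $\{\Delta=1\}$. By (A3), the support of $P(Z\in\cdot,\,U>u_*)$ therefore contains affinely independent points $z_0,\dots,z_p$. Choose $c_1>0$ such that
$$\max_{j,j'}(z_j-z_{j'})^Tv\ge3c_1|v|\quad\text{for all }v\in\mathbb R^p.$$
For some $u_0>u_*$, each set $B_j=\{|z-z_j|<c_1\}\times(u_0,\infty]$ has positive probability.

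Put $t=c_1\delta$. Choose $u_1\in(u_*,u_0]$ such that none of $u_1,u_1-t,u_1-2t,\dots$ is an atom of $F_0$. Since $F_0(u_1)>0$ and $F_0(-\infty)=0$, one of these points $u$ satisfies $3\eta:=F_0(u)-F_0(u-t)>0$.

If $|\beta-\beta_0|>\delta$, there are $j,j'$ such that every value of $\zeta$ on $B_j$ exceeds every value on $B_{j'}$ by at least $t$. Then
$$E[F_{\alpha,H}(u-\zeta)\mid W\in B_j]\le E[F_{\alpha,H}(u-t-\zeta)\mid W\in B_{j'}].$$
Hence the left side differs from $F_0(u)$, or the right side differs from $F_0(u-t)$, by more than $\eta$. So $\{|\beta-\beta_0|>\delta\}$ is covered by $2(p+1)$ sets of the kind treated in Step 2.

*Step 4: the baseline.* Now let $u$ be as in (1). Choose $t>0$ such that $u\pm t$ are continuity points, $|F_0(u\pm t)-F_0(u)|<\delta/2$ and $P(U>u+t)>0$. Choose $K>0$ such that $B=\{|z|\le K\}\times(u+t,\infty]$ has positive probability. When $|\beta-\beta_0|\le t/K$,
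$$E[F_{\alpha,H}(u-t-\zeta)\mid W\in B]\le F_{\alpha,H}(u)\le E[F_{\alpha,H}(u+t-\zeta)\mid W\in B].$$
Steps 2 and 3 now give (1). □

**Proof of Corollary 1.** The law of $H$ entered only through Lemma 2. If $|\mathcal J|\le N$, restrict to the event that the first $|\mathcal J|$ atoms fall in the respective intervals $Q_j$. The same computation proves Lemma 2 with $\min(1,M_j)$ replaced by $H_b(Q_j)\min(1,M/N)$. Under the first condition on $N$, (3) shows that $|\mathcal J|\le N$ eventually and that the replacement costs a factor $e^{-o(n)}$.

In the bounded case, take $1/\kappa<c'<c<1/2$ and use $b_n=\log n$ in Lemma 3. Then $\mathcal O$ is eventually empty and $|\mathcal J|=O(n^c\log^2n)=o(\sqrt n)$. The rest is unchanged. □

## Appendix B: Proof of Necessity

Clearly (ii) implies (iii). We show that (iii) fails if either part of (i) fails. Throughout, $\beta_0=0$. In B.1 and B.2, $Z$ is uniform on $\{0,e_1,\dots,e_p\}$ and $F_0$ has a density. The posterior then exists almost surely, since $\bar L_n$ divided by the true likelihood has expectation at most one.

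### B.1. Shape Priors with Bounded Support

Let $A$ be the upper endpoint of the support of $\pi$. Put $\delta=1/(2A)$ and let $0<\sigma<\min(\delta,1/2)$. Let $F_0$ have any density supported in $[0,\sigma]$. Given $Z=e_1$, let $\log C=-\sigma$ with probability $1-\sigma$. In all other cases let $C=\infty$. This distribution is admissible. Let $N_f$ be the number of failures.

Suppose that $|\beta|\le\delta$ and $\alpha\le A$. Each failure contributes at most $A/e$ to the likelihood. By Lemma 1(b), a failure with $Z=0$ contributes at most $(A/e)e^{A\sigma}\int ef_b(-\alpha m)\,dH$. A censored subject contributes at most $\int S_b(-\alpha m-1)\,dH$. By the arithmetic-geometric mean inequality, the product of these two integrals is at most $\vartheta^2$, where
$$\vartheta=\sup_y\tfrac12\{ef_b(y)+S_b(y-1)\}<1.$$
Eventually there are at least $n/(2p+2)$ disjoint pairs of such subjects. Hence
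$$L_n(\theta)\le(A/e)^{N_f}e^{A\sigma n}\vartheta^{n/(p+1)}.\tag{11}$$

For a lower bound, apply Lemma 2 with $H'=\delta_0$, $h=\sigma$, $\beta'=\sigma^{-1/2}e_1$ and $\alpha\in[(1-\sigma)A,A]$. This interval has positive $\pi$-mass. A failure with $Z\ne e_1$ contributes at least $(1-\sigma)Af_b(A\sigma)$. A failure with $Z=e_1$ contributes at least $e^{-A/\sqrt\sigma}$ times this, and eventually there are at most $\sigma n$ of these. A censored subject contributes at least $S_b(-A/(2\sqrt\sigma))$. Thus
$$\bar L_n\ge(A/e)^{N_f}e^{-n\omega(\sigma)-o(n)},\qquad\text{where }\omega(\sigma)\to0\text{ as }\sigma\to0.$$
For small $\sigma$, comparison with (11) gives $\Pi(|\beta|\le\delta\mid\mathcal D_n)\to0$ almost surely. □

### B.2. Shape Priors Violating the Tail Condition

We need a bound on the prior cost of many atoms.

**Lemma 5.** *There is $K$, depending only on $M$ and $H_b$, such that for any $2J$ disjoint intervals of length $s$, any $0<t\le1/e$ and any integer $q\ge1$, the prior probability that at least $q$ of the intervals have $H$-mass at least $t$ is at most $K4^J\{Ks\log(1/t)\}^q$.*

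**Proof.** Write $H=\mathcal G/\mathcal G(\mathbb R)$, where $\mathcal G$ is a gamma process with shape measure $MH_b$ and $\mathcal G(\mathbb R)$ is independent of $H$ (Ferguson, 1973). For $q$ specified intervals $Q_j$,
$$P\{\mathcal G(\mathbb R)\ge1\}\,P\{H(Q_j)\ge t\text{ for all }j\}\le\prod_jP\{\mathcal G(Q_j)\ge t\}.$$
A gamma variable of shape $a\le1$ exceeds $t$ with probability at most $\{1+\log(1/t)\}/\Gamma(a)\le4a\log(1/t)$. The last bound is trivial for $a>1$. Use the boundedness of $h_b$ and sum over the at most $4^J$ choices of intervals. □

Suppose that $\int\exp(\alpha^\kappa)\,d\pi=\infty$ for all $\kappa>1$. For each $\kappa>1$, there are then arbitrarily large $a$ with $\pi([a,2a])\ge\exp(-a^\kappa)$. Otherwise, summing over dyadic intervals would make the integral with exponent $(1+\kappa)/2$ finite. Taking $n=\lceil a^\kappa\rceil$ and letting $\kappa\downarrow1$, we obtain a sequence of pairs $(a,n)$ tending to infinity with
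$$\pi([a,2a])\ge e^{-n},\qquad a\le n/\log^2n,\qquad a=n^{1-o(1)}.\tag{12}$$

*Construction.* Stage $k\ge1$ has parameters $w_k\in(0,2^{-k-2}]$, $\lambda_k\ge1$ and a pair $(a_k,n_k)$ from (12), chosen in that order. Dropping the index $k$, put
$$J=\lceil\lambda n/\log n\rceil,\qquad s=(\log n)^2/a,\qquad b=Js,\qquad x_j=b+js\quad(1\le j\le J).$$
Limits within a stage are taken along (12), with $w$, $\lambda$ and the earlier stages fixed. Thus $b\to\infty$, $b=n^{o(1)}$, $s=n^{-1+o(1)}$ and $n^J=e^{\lambda n+o(n)}$.

Stage $k$ adds the following masses to $F_0$, each spread uniformly:

- $w$ on the *spike* $[-k,-k+1/a]$;
- $2^{-k-1}/11$ on the union of the *lower sites* $[x_j,x_j+1/a]$;
- $10\cdot2^{-k-1}/11$ on the union of the *upper sites* $[x_j+2b,x_j+2b+1/a]$.

The mass remaining after all stages is spread uniformly on $[0,1]$. Put $\rho_k=22(p+1)2^{k+1}J/n$. Given $Z=e_1$, let $\log C=3b_k$ with probability $\rho_k$. Given $Z=0$, let $\log C=5b_k$ with probability $\rho_k/10$. In all other cases let $\log C=2$.

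Set $b_0=n_0=1$. By taking $w_k$ small and then $n_k>n_{k-1}$ large, we ensure that
$$b_k>5b_{k-1},\qquad\rho_k\log(5b_k)\le2^{-k},\qquad n_{k-1}(w_k+\rho_k)\le2^{-k}.\tag{13}$$
The distribution is then well defined, has an absolutely continuous baseline, and is admissible.

*A likely event.* Fix $k$ and take the sample size $n=n_k$. Call the $2J$ combinations of $Z=e_1$ with a lower site, and of $Z=0$ with an upper site, the *marked pairs*. Among subjects with $\log C\in\{3b,5b\}$, the expected number of failures is $2$ in each marked pair. It is $1/5$ for $Z=0$ in each lower site.

Let $\mathcal A_k$ be the event that all of the following hold:

1. No subject has $\log C>5b$ or an error in a later spike.
2. The stage $k$ spike contains $N_0\ge wn/2$ failures.
3. The stage $k$ sites contain $N_1\le5J$ failures, of which at most $J/4$ have $Z=0$ and lie in lower sites.
4. At least $1.7J$ marked pairs contain a failure.

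Occupancy indicators of multinomial cells are negatively correlated, and $2(1-e^{-2})>1.7$. So (13) and Chebyshev's inequality give $P(\mathcal A_k)\ge1-2^{-k}-o(1)$.

On $\mathcal A_k$, all other failures lie in $\Omega=[1-k,5b_{k-1}]$. There the density of $F_0$ is at most a constant $K_0$ determined by the earlier stages. Put $\Lambda=a^{N_0}(a/J)^{N_1}$. Below, $K$ depends only on the prior, $p$ and the earlier stages. All estimates are uniform in the later stages.

*Lower bound.* Let $\beta'=-2be_1$. This adds $2b$ to the residuals with $Z=e_1$ and carries their lower sites onto upper sites. Let $\mathcal X$ consist of the left endpoints of all upper sites and of the lower sites containing a failure with $Z=0$. On $\mathcal A_k$, $|\mathcal X|\le1.25J$. With $\Omega'=\Omega+[-1,1]$, set
$$H'=\frac16\Big[\mathrm{Unif}(\Omega')+\mathrm{Unif}(\Omega'+2b)+\delta_{-k}+\delta_{2b-k}+\delta_{5b}+\frac1{2J}\sum_{x\in\mathcal X}\delta_x\Big].$$
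For $\alpha\in[a,2a]$, failures in $\Omega$, the spike and the sites contribute at least constant multiples of $1$, $a$ and $a/J$, respectively. Censored residuals are at most $5b$ and contribute at least $1/(6e)$. Thus $L_n(\alpha,\beta',H')\ge e^{-Kn}\Lambda$.

Apply Lemma 2 with $h=1/a$, using its factor $2^{-n}$. The number of cells is at most $1.25J+Ka=(1.25+o(1))J$. By (P1), each $M_j\ge n^{-1-o(1)}$. By (P2), $\Pi(\mathcal B)\ge e^{-o(n)}$. With (12), we obtain on $\mathcal A_k$
$$\bar L_n\ge\Lambda\exp\{-Kn-1.25\lambda n-o(n)\}.\tag{14}$$

*Upper bound.* We show that
$$E\Big[I_{\mathcal A_k}\Lambda^{-1}\int_{|\beta|\le b/2}L_n(\theta)\,d\Pi(\theta)\Big]\le\exp\{Kn-1.5\lambda n+o(n)\}.\tag{15}$$

Put $a_*=ae^{-14\lambda/w}$, and first let $\alpha\le a_*$. Let $Y_n(\theta)$ be the product of the likelihood factors of failures in $\Omega$. Then $EY_n(\theta)\le(1+K_0)^n$. On $\mathcal A_k$,
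$$L_n(\theta)\le a_*^{N_0+N_1}Y_n(\theta)\le\Lambda\,e^{-7\lambda n}n^{5J}Y_n(\theta)=\Lambda\,e^{-2\lambda n+o(n)}Y_n(\theta).$$
So this range of $\alpha$ satisfies (15).

Now let $\alpha>a_*$ and $|\beta|\le b/2$. Shift the site of each marked pair by $-z^T\beta$, where $z$ is its covariate value. Its *window* is the open interval of length $s$ centered at the shifted left endpoint. The $2J$ windows are disjoint. Call a marked pair *bare* if its window has $H$-mass less than $n^{-12}$. For large $n$, the integral of $f_{\alpha,H}$ over the shifted site of a bare pair is at most
$$n^{-12}+2\exp\{-a_*(s/2-1/a)\}\le2n^{-12}.$$

Give each subject a weight $v_i$. For a failure in $\Omega$, the spike or a stage $k$ site, $v_i$ is its likelihood factor multiplied by $1$, $1/a$ or $J/a$, respectively. Multiply by a further $n^{10}$ if the failure belongs to a bare pair. All other subjects have $v_i=1$. The density of $F_0$ is at most $a$ on the spike and at most $a/J$ on the sites. Hence
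$$Ev_i\le1+K_0+1+1+4Jn^{-2}\le K_0+4.$$
If $N_2$ failures belong to bare pairs, then $L_n(\theta)\le\Lambda n^{-10N_2}\prod_iv_i$ on $\mathcal A_k$.

If at most $1.5J$ marked pairs are not bare, then $N_2\ge0.2J$ on $\mathcal A_k$, so $n^{-10N_2}\le n^{-2J}$. By Lemma 5, applied for each $\beta$, the remaining parameters have prior probability at most $n^{-(1.5-o(1))J}$. Fubini's theorem now gives (15).

*Conclusion.* Use the same $K$ in (14) and (15), and choose $\lambda=8K+12$. By Markov's inequality, outside an event of probability $2^{-k}+o(1)$,
$$\Pi(|\beta|\le b/2\mid\mathcal D_n)\le\exp\{(2K+1)n-\lambda n/4+o(n)\}\le e^{-n}.\tag{16}$$
Take $n_k$ so large that (16) holds outside an event of probability $2^{1-k}$. By the Borel-Cantelli lemma, $\Pi(|\beta|\le b_k/2\mid\mathcal D_{n_k})\to0$ almost surely. Thus (iii) fails, and Theorem 1 is proved. □

### B.3. Proof of Theorem 2

For a gamma prior and large $n$,
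$$\pi([n,2n])\ge e^{-Kn},\qquad\int(1+\alpha/n)^n\,d\pi(\alpha)\le e^{Kn}.\tag{17}$$
The second bound follows from $(1+\alpha/n)^n\le c^{-n}e^{c\alpha}$ for small $c>0$. In this proof $K$ depends only on $\pi$, which lets us use the same $\lambda$ at every stage.

Put $b=25\lambda e^{14\lambda}$. Let $P(Z=1)=10/11$, with $\log C=5b/2$ if $Z=1$ and $C=\infty$ if $Z=0$. At stage $k$, with $n=n_k$, set $J=\lceil\lambda n/\log n\rceil$, $s=b/J$, $x_j=b+js$ and
$$F^{(k)}=\sum_{j=1}^J\Big(\frac{2.2}n\delta_{x_j}+\frac{22}n\delta_{x_j+2b}\Big).$$
Let $F_0=\sum_{k\ge0}F^{(k)}$, where $F^{(0)}$ puts the remaining mass at zero. Choose the $n_k$ to increase so quickly that $F^{(0)}$ has mass at least $2/3$ and the stages after $k$ have total mass at most $2^{-k}/n_k$. This distribution is admissible.

Label each error by the stage from which it is drawn. Fix $k$, call the stages before $k$ *old*, and let $F^-$ be their sum. The sites are now the points $x_j$ and $x_j+2b$, and the expected numbers of stage $k$ failures at them are as in B.2. Let $\mathcal A_k$ be the event that no later stage appears, that there are at least $n/2$ old failures, and that the stage $k$ failures satisfy items 3 and 4 of B.2. Again $P(\mathcal A_k)\ge1-2^{-k}-o(1)$.

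Put $\phi_i=F^-\{\varepsilon_i\}$ for an old failure and $\phi_i=F^{(k)}\{\varepsilon_i\}$ for a stage $k$ failure. Let $\Lambda$ be the product of $n\phi_i$ over these failures.

For the lower bound take $\beta'=-2b$, $h=1/n$, $\alpha\in[n,2n]$ and, with $\mathcal X$ as in B.2,
$$H'=\frac14\Big[F^-+F^-(\cdot-2b)+\delta_{5b}+\frac{22}n\sum_{x\in\mathcal X}\delta_x\Big].$$
On $\mathcal A_k$ and for large $n$, this is a sub-probability measure on at most $1.25J+O(1)$ points. It satisfies $L_n(\alpha,\beta',H')\ge(4e)^{-n}\Lambda$. Lemma 2 and (17) give (14).

For the upper bound put $a_*=ne^{-14\lambda}$. For large $n$ we have $a_*s/2\ge12\log n$, and the supports of $F^-$ and $F^{(k)}$ each have spacing at least $1/a_*$. By Lemma 1(a), the sum of $f_{\alpha,H}$ over any translate of either support is at most
$$2\alpha/(1-e^{-\alpha/a_*})\le2\alpha+2a_*.\tag{18}$$

If $\alpha\le a_*$, let $Y_n(\theta)$ be the product over old failures of their likelihood factors divided by $a_*\phi_i$. By (18), $EY_n(\theta)\le5^n$. A stage $k$ failure contributes at most $n$ and has $n\phi_i\ge1$. So on $\mathcal A_k$,
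$$L_n(\theta)\le\Lambda(a_*/n)^{n/2}n^{5J}Y_n(\theta)=\Lambda e^{-2\lambda n+o(n)}Y_n(\theta).$$

If $\alpha>a_*$ and $|\beta|\le b/2$, define bare pairs as before. The density at the shifted site of a bare pair is at most $2\alpha n^{-12}$. For a failure of stage at most $k$, let $v_i$ be its likelihood factor divided by $\alpha\phi_i$. Multiply by $n^{10}$ for each of the $N_2$ stage $k$ failures in bare pairs. Let $v_i=1$ for all other subjects. By (18), $Ev_i\le1+4+4+4Jn^{-2}\le10$. On $\mathcal A_k$,
$$L_n(\theta)\le\Lambda(1+\alpha/n)^nn^{-10N_2}\prod_iv_i.$$
Whether a pair is bare does not depend on $\alpha$. Split according to whether more than $1.5J$ pairs are not bare, and use Lemma 5 and (17). This gives (15).

Thus (14) and (15) hold with $K$ independent of $k$ and $\lambda$. Fix $\lambda=8K+12$. Then (16) and the Borel-Cantelli lemma give $\Pi(|\beta|\le b/2\mid\mathcal D_{n_k})\to0$ almost surely, provided the $n_k$ increase fast enough. Since $b/2>1$, the theorem follows. □
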